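# Alternating Direction Methods for Monotone Structured Variational Inequalities without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies alternating direction methods for finite-dimensional structured variational inequalities that have a solution but possibly no Lagrange multiplier. The operators are continuous and monotone, and the solution set is nonempty and bounded. We treat a class of methods containing the augmented Lagrangian method, the classical alternating direction method, and the parallel descent methods with computed step length. We prove that the residual tends to zero and that the iterates of a strictly monotone block converge to the solution. No constraint qualification, Lipschitz condition or modulus of monotonicity is needed. Conversely, every continuous monotone operator that is not strictly monotone is the first block of a problem, with compact sets and a unique solution, on which all these methods fail to converge for every scalar penalty and every starting point.

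**Keywords**—structured variational inequalities, alternating direction method, constraint qualification, global convergence

## I. Introduction

We are concerned with the structured variational inequality (SVI)

$$\text{find } u^*\in\Omega \text{ such that } (u-u^*)^\top F(u^*)\ge0\quad\forall u\in\Omega, \tag{1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\quad F(u)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\quad \Omega=\{(x,y)\in\mathcal X\times\mathcal Y: Ax+By=b\}.$$

Here $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are closed and convex, $f$ and $g$ are continuous and monotone on them, and $b\in\mathbb R^r$. The solution set is denoted by $\Omega^*$. Multiplier methods work with the problem

$$\text{find } w^*\in\mathcal W \text{ such that } (w-w^*)^\top Q(w^*)\ge0\quad\forall w\in\mathcal W, \tag{2}$$

where

$$w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}f(x)-A^\top\lambda\\g(y)-B^\top\lambda\\Ax+By-b\end{pmatrix},\quad\mathcal W=\mathcal X\times\mathcal Y\times\mathbb R^r .$$

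Examples are the augmented Lagrangian method [3] and the alternating direction method (ADM) [2]. He [4], Jiang and Yuan [5], and Sun and Liu [1] solve the two subproblems in parallel and then take a descent step of computed length.

The convergence proofs for these methods compare the iterates with a solution of (2). In [1] the solvability of (2) is said to be equivalent to that of (1), but this requires a constraint qualification. The test problem of [1] already shows the difference. It minimizes a linear function of $x$ subject to $x+y=b$, $\|x\|\le r_1$, $\|y\|\le r_2$, with $r_1,r_2>0$. If $r_1+r_2=\|b\|$, then $\Omega$ is a single point, so (1) is solvable. Both normal cones are generated by $b$, so (2) has no solution unless the cost vector is parallel to $b$. In such cases the ADM iterates $w^k$ are unbounded [6]. We ask whether the methods nevertheless solve (1).

Earlier answers mostly concern convex minimization. Dykstra's algorithm finds a projection without a constraint qualification [7]. Malitsky [8] treats averaged iterates of a primal-dual method without dual solutions. Ryu, Liu and Yin [9] show that strong duality gives the optimal value as the limit of the averaged objective values of Douglas–Rachford splitting, and as their lower limit. Andrews, Carpentier and Taylor [10] analyze the augmented Lagrangian method through the dual function. For operators, [11] studies inconsistent problems in which one operator is uniformly and $3^*$ monotone, under further assumptions. Problem (1) has no objective or dual function, and the computed step of [1,4,5] need not define a nonexpansive iteration.

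We show that strict monotonicity is the exact condition under which a block converges whatever the other block may be.

- If $\Omega^*$ is nonempty and bounded, the residual tends to zero (Theorem 1). If also $f$ is strictly monotone, the $x$-iterates converge to the solution (Theorem 2).
- If $f$ is not strictly monotone, there is a problem with compact sets, affine $g$ and a unique solution on which the $x$-iterates oscillate forever (Theorem 3). One problem serves for all the methods above with scalar penalty.

The main step is to show that the growth bound $\|w^k\|_G=o(\sqrt k)$ improves to a square-root bound on every window of iterations ending at $k$. Comparing windows that end at the last iterate is familiar from subgradient methods [13]. Beretta et al. [14] combine last-iterate analysis of the subgradient method with a bound on the number of pairwise obtuse vectors, and our use of finite dimension is related to theirs.

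Section II describes the methods and proves their contractive properties. Section III proves convergence, Section IV constructs the counterexample, and Section V concludes.

## II. The Algorithms and their Contractive Properties

Let $H$ be symmetric positive definite, let $R,S$ be symmetric positive semidefinite, and let $\tau>0$. Put

$$N=\operatorname{diag}(A^\top HA+R,\;B^\top HB+S),\qquad G=\operatorname{diag}(N,(\tau H)^{-1}),$$

and $\|w\|_G^2=w^\top Gw$. We first recall the method of [1].

**Proximal Parallel Descent Method**

**Step 0.** Choose $\gamma\in(0,2)$ and $w^0$.

**Step 1.** Find $\tilde u^k=(\tilde x^k,\tilde y^k)\in\mathcal X\times\mathcal Y$ such that, for all $x\in\mathcal X$ and $y\in\mathcal Y$,

$$(x-\tilde x^k)^\top\{f(\tilde x^k)-A^\top[\lambda^k-H(A\tilde x^k+By^k-b)]+R(\tilde x^k-x^k)\}\ge0,$$
$$(y-\tilde y^k)^\top\{g(\tilde y^k)-B^\top[\lambda^k-H(Ax^k+B\tilde y^k-b)]+S(\tilde y^k-y^k)\}\ge0.$$

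Set $\tilde\lambda^k=\lambda^k-\tau H(A\tilde x^k+B\tilde y^k-b)$ and $d^k=w^k-(\tilde u^k,\tilde\lambda^k)$.

**Step 2.** Set $w^{k+1}=w^k-\gamma\alpha_kd^k$, where $\alpha_k=\varphi_k/\|d^k\|_G^2$ and

$$2\varphi_k=\|u^k-\tilde u^k\|_N^2+\|A\tilde x^k+By^k-b\|_H^2+\|Ax^k+B\tilde y^k-b\|_H^2.$$

We take $\alpha_k=1$ if $\|d^k\|_G=0$.

**Remark 1.** Step 2 is the update analyzed in [1, (26)]. Formula (11) of [1] has an extra factor $G^{-1}$, which the proofs there do not use.

Our analysis needs only the following properties, which are of the hybrid projection type of Solodov and Svaiter [12].

**Definition.** Sequences $w^k$, $d^k$, $h_k$ and $\bar w^k=(\tilde x^k,\tilde y^k,\bar\lambda^k)\in\mathcal W$ are *admissible* if, for some symmetric positive semidefinite $G$ and some $c\ge1$,

$$(w-\bar w^k)^\top\big(Q(\bar w^k)-Gd^k\big)\ge0\quad\forall w\in\mathcal W, \tag{3}$$

$$w^{k+1}=w^k-h_kd^k,\qquad 1/c\le h_k\le c, \tag{4}$$

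$$\|w^k-\bar w^k\|_G\le c\|d^k\|_G,\qquad (w^k-\bar w^k)^\top Gd^k\ge\Big(\frac{h_k}2+\frac1c\Big)\|d^k\|_G^2. \tag{5}$$

Since $\lambda$ is free in (3), $A\tilde x^k+B\tilde y^k-b$ is the $\lambda$-component of $Gd^k$.

**Assumptions.**

- $\Omega^*$ is nonempty and bounded. Problem (2) may have no solution.
- The subproblems are solvable, so that the sequences are infinite.

**Lemma 1.** The method above generates admissible sequences. So do the augmented Lagrangian method, with or without a proximal term, and the classical ADM from $k=1$ on.

**Proof** For the method above take $h_k=\gamma\alpha_k$ and $\bar\lambda^k=\lambda^k-H(Ax^k+By^k-b)$. Then Step 1 is exactly (3). Write $d^k=(d_x,d_y,d_\lambda)$, $d_u=(d_x,d_y)$ and $\rho=A\tilde x^k+B\tilde y^k-b$. We have

$$\|d^k\|_G^2=\|d_u\|_N^2+\tau\|\rho\|_H^2,\qquad 2\varphi_k=\|d_u\|_N^2+\|\rho+Ad_x\|_H^2+\|\rho+Bd_y\|_H^2 .$$

Since $\|Ad_x\|_H^2+\|Bd_y\|_H^2\le\|d_u\|_N^2$, each of these quantities is bounded by a constant times the other. So $\alpha_k$ stays in a compact subset of $(0,\infty)$. The identity $\lambda^k-\bar\lambda^k=H(\rho+Ad_x+Bd_y)$ gives the first part of (5), and also

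$$(w^k-\bar w^k)^\top Gd^k=\varphi_k+\tfrac12\|d_x\|_R^2+\tfrac12\|d_y\|_S^2\ge\Big(\frac{h_k}2+\Big(1-\frac\gamma2\Big)\alpha_k\Big)\|d^k\|_G^2 .$$

For the other two methods take $h_k=1$ and $d^k=w^k-w^{k+1}$. The augmented Lagrangian method with proximal matrix $N\succeq0$ satisfies (3)–(5) with $\bar w^k=w^{k+1}$ and $G=\operatorname{diag}(N,H^{-1})$.

For the ADM take, as in [15], $\tilde u^k=u^{k+1}$, $\bar\lambda^k=\lambda^k-H(Ax^{k+1}+By^k-b)$ and $G=\operatorname{diag}(0,B^\top HB,H^{-1})$. Then (3) holds and $\lambda^k-\bar\lambda^k=d_\lambda+HBd_y$. Hence $(w^k-\bar w^k)^\top Gd^k=\|d^k\|_G^2+d_\lambda^\top Bd_y$. For $k\ge1$, adding two consecutive $y$-subproblems and using the monotonicity of $g$ gives $d_\lambda^\top Bd_y\ge0$. ∎

From now on we fix admissible sequences and put $D=n+m+r$. Let $t_0=0$ and $t_{k+1}=t_k+h_k$. For $t_k\le t<t_{k+1}$ define

$$z(t)=G^{1/2}\big(w^k-(t-t_k)d^k\big),\quad \bar z(t)=G^{1/2}\bar w^k,\quad v(t)=G^{1/2}d^k,\quad\tilde u(t)=\tilde u^k .$$

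Then $z$ is continuous, and

$$z'=-v\ \text{ a.e.},\qquad\|z-\bar z\|\le2c\|v\|. \tag{6}$$

On a whole step, or on an initial part of a step, (5) gives $\int\langle z-\bar z,v\rangle\ge c^{-1}\int\|v\|^2$. By (6) and Young's inequality, for every bounded measurable $p(\cdot)$, every $j$ and every $t\ge t_j$,

$$\int_{t_j}^t\langle z-\bar z,v-p\rangle\ge\frac1{2c}\int_{t_j}^t\|v\|^2-2c^3\int_{t_j}^t\|p\|^2 . \tag{7}$$

Adding two instances of (3) gives

$$\langle\bar z(s)-\bar z(t),v(s)-v(t)\rangle\ge\langle f(\tilde x(s))-f(\tilde x(t)),\tilde x(s)-\tilde x(t)\rangle\ge0. \tag{8}$$

The next lemma is an averaging argument in the manner of Bruck [16].

**Lemma 2.** The averages $\hat u(t)=t^{-1}\int_0^t\tilde u$ are bounded, and their cluster points as $t\to\infty$ lie in $\Omega^*$. For $u^*\in\Omega^*$,

$$\|z(t)\|^2=o(t),\qquad\int_0^t\langle F(\tilde u)-F(u^*),\tilde u-u^*\rangle=o(t). \tag{9}$$

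**Proof** Let $u\in\Omega$ and $z_u=G^{1/2}(u,0)$. Taking $w=(u,0)$ in (3) gives $\langle F(\tilde u),\tilde u-u\rangle\le\langle\bar z-z_u,v\rangle$. By (7) with $p=0$,

$$\int_0^t\langle F(\tilde u),\tilde u-u\rangle\le\tfrac12\|z(0)-z_u\|^2-\tfrac12\|z(t)-z_u\|^2\le C_u-\tfrac14\|z(t)\|^2, \tag{10}$$

where $C_u$ does not depend on $t$. By monotonicity,

$$\langle F(u),\hat u(t)-u\rangle+\frac{\|z(t)\|^2}{4t}\le\frac{C_u}t. \tag{11}$$

The vector $A\hat x+B\hat y-b$ is the $\lambda$-component of $G^{1/2}(z(0)-z(t))/t$. By (11), its norm is $O\big(\sqrt{(1+\|\hat u\|)/t}\big)$ as $t\to\infty$.

Suppose that $\|\hat u\|\to\infty$ and $\hat u/\|\hat u\|\to e$ along a sequence of times. Then $e$ is a recession direction of $\Omega$, and (11) gives $\langle F(u),e\rangle\le0$ for all $u\in\Omega$. By Minty's lemma, a point $u'\in\Omega$ solves (1) if and only if $\langle F(u),u-u'\rangle\ge0$ for all $u\in\Omega$. Hence $u^*+se\in\Omega^*$ for all $s\ge0$, a contradiction.

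So $\hat u$ is bounded. Its cluster points are feasible, and they solve (1) by (11) and Minty's lemma. In particular $\liminf\langle F(u^*),\hat u(t)-u^*\rangle\ge0$. Subtracting $t\langle F(u^*),\hat u(t)-u^*\rangle$ from (10) with $u=u^*$ gives (9). ∎

Without a solution of (2) there is no point toward which the iterates contract. We compare them with a slowly moving point instead. Below, $P\lesssim P'$ means $P\le CP'$ with $C$ depending only on $c$. Put $\ell_*=12c^3$ and

$$\omega(s,\ell)=\frac1\ell\int_0^\ell\|z(s+a)-z(s)\|\,da .$$

**Lemma 3.** Let $s\ge0$, $\ell\ge\ell_*$ and $J=[s+\ell,s+4\ell^2]$. Then

$$\int_J\|v\|^2\lesssim\omega(s,\ell)^2,\qquad\|z(t)-z(t')\|\lesssim\omega(s,\ell)\quad(t,t'\in J,\ |t-t'|\le\ell).$$

**Proof** Write $\omega=\omega(s,\ell)$. By (8), the pairs $(\bar z(t),v(t))$ lie in the graph of a maximal monotone operator $\mathcal M$ on $\mathbb R^D$. By Minty's theorem, $z(s)=\xi+\ell p$ with $p\in\mathcal M\xi$. We first show that $\rho:=\ell\|p\|\lesssim\omega$.

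The whole steps contained in $[s,s+\ell/3]$ have total length at least $\ell/6$. On one of them the mean of $\|z-z(s)\|$ is at most $6\omega$. An affine function $\chi$ satisfies $\chi(0)=\int_0^1(4-6a)\chi(a)\,da$, so the left endpoint $t_j$ of that step has $\|z(t_j)-z(s)\|\le24\omega$. There is also $\hat t\in[s+2\ell/3,s+\ell]$ with $\|z(\hat t)-z(s)\|\le3\omega$.

Since $\langle\bar z-\xi,v-p\rangle\ge0$, (7) gives

$$\int_{t_j}^{\hat t}\langle z-\xi,p\rangle\le\tfrac12\|z(t_j)-\xi\|^2-\tfrac12\|z(\hat t)-\xi\|^2+\frac{2c^3\rho^2}{\ell}.$$

The left side is at least $\rho^2/3-\rho\omega$. The difference of squares is $\lesssim\omega^2+\rho\omega$, and the last term is at most $\rho^2/6$. Hence $\rho\lesssim\omega$.

By [17, Theorem 3.1], there is a Lipschitz curve $\xi(t)$, $t\ge t_j$, with $\xi(t_j)=\xi$, such that $-\xi'(t)\in\mathcal M\xi(t)$ and $\|\xi'(t)\|\le\|p\|$ a.e. Apply monotonicity and (7) with $p(\cdot)=-\xi'$. For $t_j\le t\le s+4\ell^2$ we get

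$$\tfrac12\|z(t)-\xi(t)\|^2+\frac1{2c}\int_{t_j}^t\|v\|^2\le\tfrac12\|z(t_j)-\xi\|^2+8c^3\rho^2\lesssim\omega^2.$$

The curve $\xi(\cdot)$ moves at most $\rho$ in time $\ell$, so both assertions follow. ∎

Next we look backward from a time $t_*>0$. For $0\le a,s\le t_*$ and $0<T\le t_*$, put

$$Z(a)=z(t_*-a)-z(t_*),\qquad V(a)=v(t_*-a),\qquad P(T)=\frac1T\int_0^TZ,$$

$$K_0(a,s)=\langle Z(a)-Z(s),V(a)-V(s)\rangle,\qquad K(a,s)=K_0(a,s)+4c\big(\|V(a)\|^2+\|V(s)\|^2\big).$$

Then $Z(0)=0$ and $Z'=V$ a.e. By (6) and (8),

$$K(a,s)\ge\langle f(x)-f(x'),x-x'\rangle\ge0,\qquad x=\tilde x(t_*-a),\quad x'=\tilde x(t_*-s). \tag{12}$$

Call $T$ *$\theta$-good* if $\max_{[0,T]}\|Z\|^2\le\theta T$ and $\int_0^T\|V\|^2\le\theta T$.

**Lemma 4.** Let $T\le T'$ be $\theta$-good, and suppose that $P(T)$ and $P(T')$ lie in the same closed orthant. Let $a$ have density $2(T-a)/T^2$ on $[0,T]$, and let $s$ be independent of $a$ and uniform on $[0,T']$. Then

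$$\mathbb E K(a,s)+\mathbb E|K_0(a,s)|\lesssim\theta .$$

**Proof** Integration by parts gives

$$\mathbb E\langle Z(a),V(a)\rangle=\frac1{T^2}\int_0^T\|Z\|^2\le\theta,\qquad\mathbb E\langle Z(s),V(s)\rangle=\frac{\|Z(T')\|^2}{2T'}\le\theta,$$

$$|\langle\mathbb EZ(a),\mathbb EV(s)\rangle|\le\sqrt{\theta T}\,\frac{\|Z(T')\|}{T'}\le\theta,\qquad\langle\mathbb EZ(s),\mathbb EV(a)\rangle=\frac2T\langle P(T'),P(T)\rangle\ge0 .$$

Thus $\mathbb EK_0\le3\theta$. Also $\mathbb E(K-K_0)\le12c\theta$. Since $K\ge0$ and $K\ge K_0$, we have $|K_0|\le K+(K-K_0)$, and the result follows. ∎

The following theorem takes the place of Fejér monotonicity. It does not use strict monotonicity.

**Theorem 1.** Under the Assumptions, all admissible sequences satisfy $\|d^k\|_G\to0$ and

$$\sup_{0\le s<t}\frac{\|z(t)-z(s)\|^2}{t-s}\to0\qquad(t\to\infty). \tag{13}$$

In particular, $A\tilde x^k+B\tilde y^k-b\to0$.

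**Proof** Fix $t_*$. For $\ell\ge\ell_*$ define the nondecreasing function

$$\Phi(\ell)=\max\{\|Z(a)-Z(s)\|:\ 0\le a,s\le\min(\ell^2,t_*),\ |a-s|\le\ell\},$$

and let $\theta=\sup_{\ell\ge\ell_*}\Phi(\ell)^2/\ell$, which is finite.

*(i) Reduction.* It suffices to prove that $\theta\to0$ as $t_*\to\infty$. Indeed, for $t_*=t_{k+1}$ we have $h_k\|d^k\|_G\le\Phi(\ell_*)$, so $v(t)\to0$. This gives (13) for $t-s<\ell_*$, and the definition of $\theta$ gives it for $t-s\ge\ell_*$.

For large $t_*$ and $\ell\ge\sqrt{t_*}$, Lemma 3 with $s=0$ and (9) give

$$\Phi(\ell)\lesssim\max_{t\le\ell}\|z(t)-z(0)\|=o(\sqrt\ell).$$

As $\Phi$ is nondecreasing, for each fixed $\Lambda$ we get $\Phi(\ell)^2/\ell\to0$ uniformly in $\ell\ge\sqrt{t_*}/\Lambda$.

Suppose $\theta>0$, and choose $\ell_0\ge\ell_*$ with $\Phi(\ell_0)^2\ge\theta\ell_0/2$. It remains to find $\Lambda=\Lambda(c,D)$ for which $\Lambda\ell_0\le\sqrt{t_*}$ is impossible. We assume this inequality and specify $\Lambda$ in (iii). The estimates of Lemmas 3 and 4 are homogeneous, so we may divide $z$ and $v$ by $\sqrt\theta$. Then

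$$\Phi(\ell)\le\sqrt\ell\quad(\ell\ge\ell_*),\qquad\Phi(\ell_0)\ge\sqrt{\ell_0/2}. \tag{14}$$

*(ii) Growth of $\Phi$.* Let $\ell\ge\ell_*$ and $4\ell^2\le t_*$, and put $e(\ell)^2=\int_0^{\ell^2}\|V\|^2$. Lemma 3 gives

$$\Phi(\ell)+e(\ell)\lesssim\omega(t_*-a,\ell)\qquad(2\ell^2\le a\le3\ell^2). \tag{15}$$

The right side is at most $\Phi(2\ell)$, so

$$e(\ell)\lesssim\Phi(2\ell)\lesssim\sqrt\ell. \tag{16}$$

Its square is also at most $\ell\int_{a-\ell}^a\|V\|^2$. Averaging over $a$ yields

$$\Phi(\ell)^2+e(\ell)^2\lesssim e(2\ell)^2-e(\ell)^2 .$$

As in Widman's hole-filling argument [18], this gives $e(2\ell)\ge2^\kappa e(\ell)$ with $\kappa=\kappa(c)>0$. It also gives $e(2\ell_0)\gtrsim\sqrt{\ell_0}$. Iterating and using (16), or simply (14) when $\ell\le4\ell_0$, we obtain

$$\Phi(\ell)\gtrsim(\ell/\ell_0)^\kappa\sqrt{\ell_0}\qquad(\ell\ge\ell_0,\ 4\ell^2\le t_*). \tag{17}$$

*(iii) Choice of scales.* Let $L\ge2$ be a constant depending on $c$ and $D$, to be fixed in (v). Call $\ell$ *regular* if $\Phi(L\ell)\le L^{3/4}\Phi(\ell)$. If $\ell\ge\ell_0$ and none of $\ell,L\ell,\dots,L^{j-1}\ell$ is regular, then (14) gives $L^{3j/4}\sqrt{\ell_0/2}\le L^{j/2}\sqrt\ell$. Hence there is a regular scale between $\ell$ and $4(\ell/\ell_0)^2\ell$.

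Let $M=2^DD+1$. By this observation and (17), we can successively choose regular scales $\ell_1<\dots<\ell_M$ with

$$\ell_j\ge L\ell_{j-1},\qquad\Phi(\ell_j)\Phi(\ell_0)\ge L\ell_{j-1}\qquad(1\le j\le M). \tag{18}$$

At each stage the required ratio $\ell_j/\ell_0$ is bounded in terms of $\ell_{j-1}/\ell_0$, $L$ and $c$ only. Thus $\ell_M\le\Lambda_0\ell_0$ with $\Lambda_0=\Lambda_0(c,D)$. We take $\Lambda=6\Lambda_0$. Then $36\ell_M^2\le t_*$, which justifies all uses of (15)–(17) here and below.

By (14) and (16), each $T_j=9\ell_j^2$ is $C$-good with $C=C(c)$. At least $D+1$ of the vectors $P(T_j)$ lie in one closed orthant. We keep $D+1$ such indices and discard the others.

*(iv) Near orthogonality.* For each remaining $j$, define the following random variables, independently for different $j$:

- $a_j$ is uniform on $[2\ell_j^2,3\ell_j^2]$, and, given $a_j$, $a_j'$ is uniform on $[a_j-\ell_j,a_j]$;
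- $s_j$ is uniform on $[\ell_j^2,3\ell_j^2]$, and, given $s_j$, $s_j'$ is uniform on $[s_j,s_j+L\ell_j]$.

Since $L\le\ell_j$, all four take values in $[0,4\ell_j^2]$. Their densities are at most $\ell_j^{-2}$. Put $Y_j=Z(a_j)-Z(a_j')$ and $\rho_j=\mathbb E\|Y_j\|$. By (15), $\rho_j\gtrsim\Phi(\ell_j)>0$.

Let $i<j$. Expanding the inner products gives

$$\begin{aligned}&\langle Y_j,V(s_i)-V(s_i')\rangle+\langle Z(s_i)-Z(s_i'),V(a_j)-V(a_j')\rangle\\&\qquad=K_0(s_i,a_j')+K_0(s_i',a_j)-K_0(s_i,a_j)-K_0(s_i',a_j').\end{aligned}$$

The densities involved are at most absolute multiples of those in Lemma 4 with $T=T_i$ and $T'=T_j$. So each term on the right has expected absolute value $\lesssim1$. By (14), (16) and (18), the second term on the left has expected absolute value at most

$$2\Phi(L\ell_i)\,e(2\ell_j)/\ell_j\lesssim\sqrt{L\ell_i/\ell_j}\le1 .$$

Therefore $\mathbb E|\langle Y_j,V(s_i)-V(s_i')\rangle|\lesssim1$.

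The conditional mean of $V(s_i')$ given $s_i$ is $(Z(s_i+L\ell_i)-Z(s_i))/(L\ell_i)$. By regularity its norm is at most $L^{-1/4}\Phi(\ell_i)/\ell_i$. Jensen's inequality now gives

$$\mathbb E|\langle Y_j,V(s_i)\rangle|\lesssim1+L^{-1/4}\rho_j\Phi(\ell_i)/\ell_i .$$

For any fixed vector $\xi$,

$$\mathbb E|\langle\xi,Y_i\rangle|\le\mathbb E\int_{a_i-\ell_i}^{a_i}|\langle\xi,V\rangle|\le2\ell_i\,\mathbb E|\langle\xi,V(s_i)\rangle| .$$

By (18), $\ell_i\le\Phi(\ell_i)\Phi(\ell_j)/L$. Combining these estimates and using independence, we get

$$\mathbb E|\langle Y_i,Y_j\rangle|\lesssim\ell_i+L^{-1/4}\Phi(\ell_i)\rho_j\lesssim L^{-1/4}\rho_i\rho_j. \tag{19}$$

*(v) Contradiction.* Reweight the law of each $Y_j$ by the density $\|Y_j\|/\rho_j$. By (19), the independent unit vectors $n_j=Y_j/\|Y_j\|$ then satisfy $\mathbb E|\langle n_i,n_j\rangle|\lesssim L^{-1/4}$. The implied constant depends only on $c$. Choose $L=L(c,D)$ so large that $\mathbb E\sum_{i\ne j}|\langle n_i,n_j\rangle|<1$. Some realization then has a strictly diagonally dominant Gram matrix. This gives $D+1$ linearly independent vectors in $\mathbb R^D$, which is impossible. ∎

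## III. Global Convergence

We can now pass from the averages in Lemma 2 to the individual iterates.

**Theorem 2.** Under the Assumptions, let $f$ be strictly monotone and let $(x^*,y^*)\in\Omega^*$. Then all admissible sequences satisfy $\tilde x^k\to x^*$.

**Proof** Fix $\delta>0$ and put $M=2^D+1$. There is $\psi>0$ such that

$$\langle f(x)-f(x'),x-x'\rangle\ge\psi\quad\text{if } x,x'\in\mathcal X,\ \|x'-x^*\|\le\delta,\ \|x-x'\|\ge\delta/M. \tag{20}$$

For $\|x-x'\|=\delta/M$ this follows from compactness, continuity and strict monotonicity. For larger distances it follows from monotonicity along the segment $[x',x]$.

Suppose that $\|\tilde x^k-x^*\|\ge\delta$ for arbitrarily large $k$. For such a $k$ take $t_*=t_{k+1}$ and define

$$E_i=\{a\in[0,t_*]:\|\tilde x(t_*-a)-x^*\|\ge i\delta/M\},\qquad1\le i\le M.$$

These sets decrease with $i$, and each contains $(0,h_k]$. By (9) and (20), the measure $|E_1|$ is less than $t_*/2$ when $k$ is large. Let $T_i$ be the largest $T\le t_*$ with $|E_i\cap[0,T]|\ge T/2$. Then $t_*>T_1\ge\dots\ge T_M>0$, and by continuity

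$$|E_i\cap[0,T_i]|=T_i/2 .$$

By (13), and because $v$ is bounded and tends to zero, there are numbers $\theta_k\to0$ such that every $T\in(0,t_*]$ is $\theta_k$-good. Since $M>2^D$, there are $i<j$ for which $P(T_i)$ and $P(T_j)$ lie in the same closed orthant.

Apply Lemma 4 with $T=T_j$ and $T'=T_i$. The event $a\in E_j$ has probability at least $1/4$, and the independent event $s\notin E_i$ has probability $1/2$. When both occur, (12) and (20) give $K(a,s)\ge\psi$. As $K\ge0$ everywhere,

$$\psi/8\le\mathbb EK(a,s)\lesssim\theta_k .$$

This is impossible for large $k$. ∎

**Corollary 1.** Suppose that (1) is solvable and $f$ is strictly monotone. Suppose also that either $g$ is strictly monotone or $B$ has full column rank. Then (1) has a unique solution $u^*$, and all infinite admissible sequences satisfy $\tilde u^k\to u^*$. In particular, the proximal parallel descent method with $R,S\succ0$ satisfies $u^k\to u^*$ for all $\tau>0$ and $\gamma\in(0,2)$.

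**Proof** Two solutions $u,u'$ satisfy $\langle F(u)-F(u'),u-u'\rangle=0$. Hence $x=x'$, and then $y=y'$ under either hypothesis. Thus $\Omega^*$ is a singleton, and Theorem 2 applies.

If $g$ is strictly monotone, exchange the roles of the blocks. If $B$ has full column rank, use $A\tilde x^k+B\tilde y^k\to b$. Finally, for $R,S\succ0$ the subproblems are continuous and strongly monotone, hence solvable, and Theorem 1 gives $u^k-\tilde u^k\to0$. ∎

**Remark 2.** Boundedness of $\Omega^*$ cannot be dropped from Theorem 2, because of duality gaps (compare [9]). Take $\mathcal X=\mathbb R$, $f(x)=x-1$, $g=0$ and $\mathcal Y=\{y\in\mathbb R^3:y_1,y_2\ge0,\ y_1y_2\ge y_3^2\}$, with the constraints $y_1=0$ and $x=y_3$. The solutions are $x=0$, $y=(0,y_2,0)$ with $y_2\ge0$.

Suppose that $G\succ0$ and $\tilde x^k\to0$. Then (10) with $u=0$ gives $z(t)=o(\sqrt t)$, and (4), (6) give $\bar z(t)=o(\sqrt t)$. Test (3) with $x=1$, $y=(1/\rho,\rho,1)$ and $\lambda=0$, and integrate as in (10):

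$$\int_0^t(\tilde x-1)^2\le C(1+\rho^2)+o(t^{3/2})/\rho .$$

For $\rho=\varepsilon\sqrt t$ with $\varepsilon$ small, this contradicts $\tilde x^k\to0$.

## IV. Divergence Results

In this section we show that the hypothesis on $f$ in Theorem 2 cannot be weakened.

**Theorem 3.** Let $f$ be continuous and monotone, but not strictly monotone, on a convex set $\mathcal D\subset\mathbb R^n$. There is a problem (1) with the following properties.

(a) $\mathcal X=[x_0,x_1]\subset\mathcal D$ is a nondegenerate segment, $\mathcal Y\subset\mathbb R^8$ is compact, $g$ is affine, and $r=5$.

(b) The unique solution is $(x_0,0)$.

(c) For all admissible sequences with $G=\operatorname{diag}(N,\beta^{-1}I)$, where $N\succeq0$ and $\beta>0$, both $x_0$ and $x_1$ are cluster points of $\tilde x^k$.

Part (c) covers every method of Lemma 1 when $H$ is a multiple of the identity. In the construction the multiplier follows a slowly drifting helix. When the helix crosses a certain hyperplane, the best response of the primal variables jumps from $x_0$ to $x_1$. This is repeated on infinitely many time scales.

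**Proof** *(i) The problem.* Choose $x_0\ne x_1$ with $\langle f(x_1)-f(x_0),x_1-x_0\rangle=0$. By monotonicity, $\langle f(x),x_1-x_0\rangle$ has a constant value $\kappa_0$ on $\mathcal X=[x_0,x_1]$.

Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Write $y=(\zeta,s,p,q)\in\mathbb R\times\mathbb R\times\mathbb C\times\mathbb R^4$, and let

$$g(y)=(1-\kappa_0,\ 1,\ \mathrm ip,\ 0).$$

The linear part of $g$ is skew, so $g$ is monotone. The five constraints are

$$\frac{\langle x-x_0,x_1-x_0\rangle}{\|x_1-x_0\|^2}-\zeta=0,\qquad q=0. \tag{21}$$

Let $\mathcal Y_0=[0,1]\times\{0\}$. We shall construct numbers $1=\eta_1>\eta_2>\dots\to0$ and compact sets $\mathcal Y_j$, $j\ge1$, on which

$$0\le\zeta\le1,\qquad q_4<0,\qquad\|(s,p,q)\|\le\eta_j. \tag{22}$$

The union $\bigcup_{j\ge0}\mathcal Y_j$ is then compact, and we let $\mathcal Y$ be its convex hull. By (22), $\mathcal Y\cap\{q=0\}=\mathcal Y_0$. So $\Omega$ is a segment parametrized by $\zeta\in[0,1]$, and the inner product of $F$ with its direction is $\kappa_0+(1-\kappa_0)=1$. This proves (a) and (b).

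*(ii) A multiplier path.* Suppose that $\mathcal Y_1,\dots,\mathcal Y_{j-1}$ and $\eta_j$ are given. Choose $\Lambda\ge1$ with $q_4\le-4/\Lambda$ on these sets. Then choose $\delta\in(0,1)$ with $26\Lambda^2\delta^2+2\delta\le\eta_j/2$. For small $\nu\in(0,1]$ with $\nu^{-2}$ an integer, put

$$\ell=2+2\pi/\nu,\qquad a=1/(\ell\delta^2).$$

The function $1-\cos\sigma+\nu\sigma$ is less than $\ell$ on $[0,2\pi\nu^{-2}]$. On the next interval of length $\pi$ it increases to $\ell+\pi\nu$. It first equals $\ell$ at

$$\sigma_1=2\pi\nu^{-2}+\pi-\vartheta,\qquad\text{where } 1-\cos\vartheta=\nu(\pi-\vartheta),\quad0<\vartheta<\pi.$$

As $\nu\to0$ we have $\sin\sigma_1=\sin\vartheta\sim\sqrt{2\pi\nu}$, whereas $a=O(\nu)$. Fix $\nu$ so that $\sin\sigma_1>2a$.

Let $\xi^\circ(\sigma)$ and $\zeta^\circ(\sigma)$ be the indicator functions of $\{\sigma<1\}$ and $\{\sigma>\sigma_1\}$. Define $\mu(\sigma)\in\mathbb R^4$, with $\mu_c=\mu_1+\mathrm i\mu_2$, by $\mu(0)=0$ and

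$$\mu_c'=\mathrm i(\mu_c-1)-a\zeta^\circ,\qquad\mu_3'=\nu-a\zeta^\circ,\qquad\mu_4'=\Lambda(\nu+\xi^\circ).$$

For $\sigma\le\sigma_1$ the solution is

$$\mu_c=1-e^{\mathrm i\sigma},\qquad\mu_3=\nu\sigma,\qquad\mu_4=\Lambda(\nu\sigma+\min(\sigma,1)).$$

Thus $\mu_1+\mu_3<\ell$ before $\sigma_1$, and the right derivative of $\mu_1+\mu_3$ at $\sigma_1$ is $\sin\sigma_1+\nu-2a>0$. Also $|\mu_c|+|\mu_3|<2\mu_4/\Lambda$ on $(0,\sigma_1]$. By continuity we can fix $\sigma_2\in(\sigma_1,\sigma_1+\vartheta)$ such that $\mu_1+\mu_3>\ell$ on $(\sigma_1,\sigma_2]$ and

$$|\mu_c-1|\le2,\qquad\|(\mu_1,\mu_2,\mu_3)\|\le2\mu_4/\Lambda\qquad\text{on }[0,\sigma_2]. \tag{23}$$

Since $\nu^2\sigma_2\le3\pi$, we also have $\nu\mu_3\le10$ and $\nu\mu_4\le11\Lambda$ on this interval. Put

$$\Sigma=\Big[\frac{\sigma_1+\sigma_2}2,\sigma_2\Big],\qquad\kappa=\min\Big\{\frac{\delta^2}2,\ \min_\Sigma\Big(\frac{\mu_1+\mu_3}\ell-1\Big)\Big\}>0 .$$

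*(iii) The set $\mathcal Y_j$.* For $\varepsilon\in(0,1]$, let $\mathcal Y_j$ consist of the points $(\zeta,s,p,q)$ with

$$s=\delta^2\big(\operatorname{Re}\rho-\Lambda^2(1+\nu)\xi-22\Lambda^2\big),\qquad p=\delta\rho,$$

$$q=\varepsilon\delta^2\big(\rho+a\zeta,\ -\nu+a\zeta,\ -\Lambda(\nu+\xi)\big)\in\mathbb C\times\mathbb R\times\mathbb R,$$

where $\zeta,\xi\in[0,1]$, $\rho\in\mathbb C$ and $|\rho|\le2$.

For $\varepsilon\le\sigma\le\sigma_2$, let $y^\circ(\sigma)\in\mathcal Y_j$ be the point with parameters $\zeta^\circ$, $\xi^\circ$ and $\rho^\circ=-\mathrm i(\mu_c-1)$. Then $q^\circ=-\varepsilon\delta^2\mu'$. Complete it to $w^\circ=(x^\circ,y^\circ,\lambda^\circ)$ by

$$x^\circ=x_0+\zeta^\circ(x_1-x_0),\qquad\lambda^\circ=(\kappa_0,\mu/\varepsilon).$$

The norm of $w^\circ$ at $\sigma=\varepsilon$, the total variation of $u^\circ=(x^\circ,y^\circ)$, and $\int_0^{\sigma_2}\|\mu'\|^2$ are all bounded by a number $\Gamma\ge1$ independent of $\varepsilon$. Fix $\varepsilon\le1/j$ so small that (22) holds and

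$$\varepsilon^2\Gamma^2\le\kappa(\sigma_2-\sigma_1)/j. \tag{24}$$

Finally choose $0<\eta_{j+1}\le\eta_j/2$ with

$$\eta_{j+1}\Big(2+\max_{[0,\sigma_2]}\|\mu\|/\varepsilon\Big)\le\delta^2/2. \tag{25}$$

This completes the induction. None of these choices depends on the method.

*(iv) Best responses.* Fix a stage $j$ and $\sigma\in[\varepsilon,\sigma_2]$. Consider the linear function

$$\Pi_\sigma(y)=-y^\top\big(g(y^\circ)-B^\top\lambda^\circ\big)=\langle\mu,q\rangle/\varepsilon-\zeta-s-\langle\mathrm ip^\circ,p\rangle .$$

On $\mathcal Y_j$ the terms containing $\rho$ cancel, because $\mathrm ip^\circ=\delta(\mu_c-1)$. What remains is

$$\Pi_\sigma=\zeta\Big(\frac{\mu_1+\mu_3}\ell-1\Big)+\delta^2\Lambda\xi\big(\Lambda(1+\nu)-\mu_4\big)+\delta^2\big(22\Lambda^2-\nu\mu_3-\Lambda\nu\mu_4\big).$$

Hence $y^\circ$ maximizes $\Pi_\sigma$ on $\mathcal Y_j$, and $\Pi_\sigma(y^\circ)\ge\delta^2$.

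On $\mathcal Y_1,\dots,\mathcal Y_{j-1}$, (22), (23) and the choice of $\Lambda$ give $\langle\mu,q\rangle\le-2\mu_4/\Lambda\le-2\varepsilon$. So $\Pi_\sigma\le0$ there. On $\mathcal Y_0$ and on all later sets, (25) gives $\Pi_\sigma\le\delta^2/2$. Passing to the convex hull, we obtain for all $y\in\mathcal Y$

$$\Pi_\sigma(y^\circ)-\Pi_\sigma(y)\ge\begin{cases}0,&\varepsilon\le\sigma\le\sigma_2,\\ \kappa(1-\zeta),&\sigma\in\Sigma.\end{cases} \tag{26}$$

*(v) The iterates follow the path.* Take admissible sequences as in (c). Let $\sigma(t)=\varepsilon+\beta\varepsilon^2\delta^2t$ for $0\le t\le\hat t$, where $\sigma(\hat t)=\sigma_2$. Then $d\lambda^\circ/dt=-\beta(0,q^\circ)$. Put

$$z^\circ=G^{1/2}w^\circ,\qquad v^\circ=G^{1/2}\big(0,0,\beta(0,q^\circ)\big),\qquad\Delta(t)=\Pi_{\sigma(t)}(y^\circ)-\Pi_{\sigma(t)}(\tilde y(t))\ge0 .$$

By (3) and the monotonicity of $Q$,

$$\langle\bar z-z^\circ,v\rangle\ge(\bar w-w^\circ)^\top Q(w^\circ)=\Delta+\langle\bar z-z^\circ,v^\circ\rangle .$$

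In the last equality the $x$-block contributes zero, by the definition of $\kappa_0$.

The difference $E=z-z^\circ$ changes at the rate $-(v-v^\circ)$, apart from the motion of $u^\circ$. That motion, including its two jumps, contributes total variation at most $\|N\|^{1/2}\Gamma$. Using (7) with $p=v^\circ$, we get for $t\le\hat t$

$$\tfrac12\|E(t)\|^2+\int_0^t\Delta\le\tfrac12\|E(0)\|^2+2c^3\int_0^{\hat t}\|v^\circ\|^2+\|N\|^{1/2}\Gamma\sup_{[0,\hat t]}\|E\| .$$

Here $\int_0^{\hat t}\|v^\circ\|^2dt=\delta^2\int_\varepsilon^{\sigma_2}\|\mu'\|^2d\sigma\le\Gamma$. Taking the supremum over $t$ first gives $\sup\|E\|\le C\Gamma$, and then

$$\int_0^{\hat t}\Delta\le C\Gamma^2 .$$

The constants $C$ depend on $c$, $G$ and $w^0$, but not on $j$.

The time spent with $\sigma(t)\in\Sigma$ is at least $(\sigma_2-\sigma_1)/(2\beta\varepsilon^2)$. By (24) and (26), at one of these times

$$1-\tilde\zeta(t)\le2\beta C/j .$$

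These times tend to infinity with $j$, because $\varepsilon\le1/j$ and $\sigma_1>2\pi$. Hence $\limsup\tilde\zeta^k=1$.

By Lemma 2 the averages of $\tilde\zeta$ tend to $0$, so $\liminf\tilde\zeta^k=0$. By Theorem 1 the residual of (21) tends to zero. Therefore $x_0$ and $x_1$ are both cluster points of $\tilde x^k$. ∎

Theorems 2 and 3 together give the characterization announced in the Introduction.

**Corollary 2.** Let $f$ be continuous and monotone on a convex set $\mathcal D$, and consider any method of Lemma 1 with scalar penalty. The following are equivalent.

(1) $f$ is strictly monotone on $\mathcal D$.

(2) The sequence $\tilde x^k$ converges for every SVI with first operator $f$ and $\mathcal X\subset\mathcal D$ that satisfies the Assumptions.

**Remark 3.** For $n=1$ and $f=0$, the problem of Theorem 3 has an affine operator, compact sets, full-rank matrices $A$ and $B$, and a unique solution. So solvability of (1) is not enough for the convergence theorem of [1], even for the primal iterates. Moreover $\|d^k\|_G\to0$ by Theorem 1. The stopping test of [1] is therefore met, for every tolerance, at iterates arbitrarily close to $x_1$, the point of $\mathcal X$ farthest from the solution.

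## V. Conclusion

We have determined when a block of a finite-dimensional monotone structured variational inequality can be computed by alternating direction methods without a Lagrange multiplier. If the solution set is nonempty and bounded, a continuous strictly monotone block always converges, including under the computed step of the parallel descent method. Any other continuous monotone block can be made to oscillate under every scalar penalty.

The convergence proof uses finite dimension and gives no explicit rate. The set $\mathcal Y$ in Theorem 3 is built from infinitely many pieces, and we do not know whether a semialgebraic example exists.

## References

[1] Sun, M., Liu, J.: Proximal parallel alternating direction method for monotone structured variational inequalities. Int. J. Eng. Math. Phys. Sci. 2013, 7(3).

[2] Gabay, D.: Applications of the method of multipliers to variational inequalities. In: Fortin, M., Glowinski, R. (eds.), Augmented Lagrangian Methods. North-Holland, Amsterdam, 299–331 (1983).

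[3] Rockafellar, R.T.: Monotone operators and augmented Lagrangian methods in nonlinear programming. In: Nonlinear Programming 3. Academic Press, New York, 1–25 (1978).

[4] He, B.S.: Parallel splitting augmented Lagrangian methods for monotone structured variational inequalities. Comput. Optim. Appl. 2009, 42: 195–212.

[5] Jiang, Z.K., Yuan, X.M.: New parallel descent-like method for solving a class of variational inequalities. J. Optim. Theory Appl. 2010, 145: 311–323.

[6] Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. 1992, 55: 293–318.

[7] Boyle, J.P., Dykstra, R.L.: A method for finding projections onto the intersection of convex sets in Hilbert spaces. Lecture Notes in Statistics 37, Springer, 28–47 (1986).

[8] Malitsky, Y.: The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems. arXiv:1706.02602.

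[9] Ryu, E.K., Liu, Y., Yin, W.: Douglas–Rachford splitting and ADMM for pathological convex optimization. Comput. Optim. Appl. 2019, 74: 747–778.

[10] Andrews, R., Carpentier, J., Taylor, A.: Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428.

[11] Burachik, R.S., Caldwell, B.I., Kaya, C.Y., Moursi, W.M., Saurette, M.: On the Douglas–Rachford and Peaceman–Rachford algorithms in the presence of uniform monotonicity and the absence of minimizers. arXiv:2201.06661.

[12] Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. J. Convex Anal. 1999, 6: 59–70.

[13] Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. Proc. ICML (2013).

[14] Beretta, G., Cesari, T., Colomboni, R., Paudice, A.: A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980.

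[15] He, B.S., Yuan, X.M.: On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method. SIAM J. Numer. Anal. 2012, 50: 700–709.

[16] Bruck, R.E.: On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. J. Math. Anal. Appl. 1977, 61: 159–164.

[17] Brezis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973).

[18] Widman, K.-O.: Hölder continuity of solutions of elliptic systems. Manuscripta Math. 1971, 5: 299–308.
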